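# Hybrid Covariance Thresholding and the False Discovery Rate of Graphical SLOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical SLOPE estimates a precision matrix under a sorted $\ell_1$ penalty. With Benjamini–Hochberg weights at level $\alpha$, it has been observed in simulations to control the distant false discovery rate, the expected fraction of selected edges that join different components of the true graph. Whether it really does so has remained open. This paper shows that the answer is no in general: for every $\alpha$ the rate can be arbitrarily close to 1, with a number of variables polynomial in the sample size. It also shows that the weights are asymptotically exact when the components are small and well conditioned: if the number of selected edges diverges, the distant fraction converges to $\alpha$. The main tool is a hybrid thresholding rule that combines tests on single sample correlations with tests on groups of them.

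## 1 Introduction

The connected components of the graphical lasso can be read from the thresholded sample covariance matrix [11,16]. Consequently, a Bonferroni choice of the penalty controls the probability of connecting two independent groups of variables [1]. In a large problem it is more useful to control the proportion of such errors. For regression with an orthogonal design, SLOPE achieves this by using the Benjamini–Hochberg (BH) critical values [2] as the weights of a sorted $\ell_1$ penalty [3].

Sobczyk [14] and Riccobello et al. [13] brought this calibration to precision matrices. They studied the familywise error under Holm-type weights, and reported that BH weights empirically control the rate of false edges between components. To our knowledge this has been neither proved nor refuted. Kos and Bogdan [8] give conditions under which the false discovery rate of SLOPE regression tends to zero. Hejný et al. [7] obtain the limit law of graphical SLOPE in fixed dimension. The guarantees in [4,10] concern procedures that threshold explicit test statistics. The difficulty with graphical SLOPE is that an entry has no threshold of its own, since its penalty depends on its rank in the unknown solution.

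Tang, Yang, Peng and Xu [15] met a similar difficulty in group graphical lasso, where the threshold of an entry drops once another entry of its group is nonzero. Their hybrid rule combines an entrywise test with a group test, and enlarges the set of retained entries until it is consistent with the thresholds it induces. We adapt their merging step to screen graphical SLOPE into blocks (Theorem 1). Our count of false edges resembles their rule in using two kinds of test. Our groups are the sets of pairs between two true components. A false edge that is alone in its group must pass an entrywise test, which has the BH level. Two or more false edges in a group must pass a group test, which is much harder. This gives the exact limiting false discovery proportion for small, well-conditioned components (Theorem 3), with no irrepresentability condition.

The dependence of thresholds on ranks also yields a counterexample (Theorem 4). It is different from the recently discovered failures of the BH procedure under Gaussian dependence [5,9]. In our two-component example, BH applied to the sample correlations keeps its level asymptotically, while graphical SLOPE selects almost every pair.

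## 2 Notation and Definition

Script letters denote sets. We write $|M|_\infty$ for the largest absolute entry of $M$, and $\bar\Phi$ for the standard normal upper tail.

**Data.** The vectors $x_1,\dots,x_p\in\mathbb R^n$ are the columns of a matrix with independent $N(0,\Sigma)$ rows, where $\Sigma$ has unit diagonal. The sample correlations are $S_{ij}=\langle x_i,x_j\rangle/(\|x_i\|\|x_j\|)$. An unknown mean is handled by centering, which replaces $n$ by $n-1$. There are $m=p(p-1)/2$ pairs $e=\{i,j\}$.

**Components and cells.** The *components* are the connected components of the graph of $\Sigma$. For invertible $\Sigma$ they are also those of $\Sigma^{-1}$. A pair is *distant* if its ends lie in different components. A *cell* is the set $\mathcal A\times\mathcal B$ of all pairs between two distinct components.

**Null law.** Let $U$ be a coordinate of a uniform unit vector in $\mathbb R^n$, and let $G(t)=\Pr(|U|\ge t)$. If $\{i,j\}$ is distant, then $S_{ij}$ has the law of $U$ conditionally on all columns outside the component of $j$. In particular, two correlations in different cells are independent.

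If $p\to\infty$ and $\log p=o(\sqrt n)$, then for each fixed $C$,

$$G(t)=(1+o(1))\,2\bar\Phi(\sqrt n\,t)\quad\text{uniformly for }0\le t\le C\sqrt{\log p/n}. \tag{1}$$

Indeed, the density of $\sqrt nU$ is proportional to $(1-x^2/n)_+^{(n-3)/2}$. It is asymptotic to the normal density for $|x|=O(\sqrt{\log p})$, and is $O(e^{-x^2/4})$ everywhere.

## 3 Graphical SLOPE

Let $\lambda_1\ge\dots\ge\lambda_m>0$ and $\Lambda(k)=\lambda_1+\dots+\lambda_k$. The estimator is

$$\hat\Theta=\arg\min_{\Theta\succ0}\ -\log\det\Theta+\operatorname{tr}(S\Theta)+2J(\Theta),\qquad J(\Theta)=\sum_{k=1}^m\lambda_k|\Theta|_{(k)}, \tag{2}$$

where $|\Theta|_{(1)}\ge|\Theta|_{(2)}\ge\cdots$ are the magnitudes of the entries above the diagonal.

Let $S$ be any positive semidefinite matrix with unit diagonal, and put $a=\min(\lambda_m,1)$. The last two terms of (2) sum to at least $\operatorname{tr}(((1-a)S+aI)\Theta)\ge a\operatorname{tr}\Theta$. The objective is therefore coercive, uniformly in $S$, as well as strictly convex. Hence $\hat\Theta$ exists, is unique, and is continuous in $S$.

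An *edge* is a pair with a nonzero entry. Let $R$ be the number of edges of $\hat\Theta$ and $V$ the number of distant edges. The *distant false discovery rate* is

$$\mathrm{dFDR}=\mathbb E\,[V/\max(R,1)].$$

The *BH weights* at level $\alpha\in(0,1)$ are defined by

$$G(\lambda_k)=\alpha k/m. \tag{3}$$

These are the critical values of the two-sided correlation $t$-test. Using one-sided quantiles only replaces $\alpha$ by $2\alpha$. The question is whether (3) implies $\mathrm{dFDR}\le\alpha$.

A matrix $\Theta\succ0$ solves (2) if and only if $Z=\Theta^{-1}-S$ has zero diagonal and belongs to $\partial J(\Theta)$. By the standard description of the dual ball of the sorted $\ell_1$ norm, $Z\in\partial J(\Theta)$ means

$$\sum_{e\in\mathcal F}|Z_e|\le\Lambda(|\mathcal F|)\ \text{ for every set }\mathcal F\text{ of pairs},\qquad \sum_eZ_e\Theta_e=J(\Theta). \tag{4}$$

The following standard consequence describes the threshold faced by each entry.

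**Lemma 1.** *Let $Z\in\partial J(\Theta)$.*

*(i) If $\Theta_e\ne0$ and at most $k$ pairs have magnitude at least $|\Theta_e|$, then $\operatorname{sign}(\Theta_e)Z_e\ge\lambda_k$.*

*(ii) If at least $k\ge0$ pairs have magnitude greater than $|\Theta_e|$, then $|Z_e|\le\lambda_{k+1}$.*

*Proof.* Put $\mathcal F_t=\{e:|\Theta_e|>t\}$. Then

$$J(\Theta)=\sum_eZ_e\Theta_e\le\int_0^\infty\sum_{e\in\mathcal F_t}|Z_e|\,dt\le\int_0^\infty\Lambda(|\mathcal F_t|)\,dt=J(\Theta).$$

So $Z_e\Theta_e\ge0$ for all $e$, and every $\mathcal F_t$ attains equality in (4). For (i), remove $e$ from the set of pairs of magnitude at least $|\Theta_e|$ and apply (4). For (ii), add $e$ to the set of pairs of larger magnitude. ∎

## 4 Thresholding into Blocks

We begin with the direct analogue of the rule in [15]. Let $\mathcal P$ be a partition of the variables with $w$ pairs inside its blocks. These pairs may use up the $w$ largest weights, so we test the other pairs against the weights that remain:

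$$\sum_{e\in\mathcal F}|S_e|\le\Lambda(w+|\mathcal F|)-\Lambda(w)\quad\text{for every set }\mathcal F\text{ of pairs crossing }\mathcal P. \tag{5}$$

**Algorithm 1 (Block screening).**

1. Start with the partition into singletons.
2. If (5) holds, return the partition.
3. Otherwise, find the least $k$ for which the $k$ crossing pairs with largest $|S_e|$ violate (5). Merge the blocks joined by these pairs and go to step 2.

**Theorem 1.** *If (5) holds, then $\hat\Theta$ is block diagonal with respect to $\mathcal P$. Algorithm 1 returns the finest partition satisfying (5).*

*Proof.* Let $\Theta$ minimize (2) among matrices that are block diagonal for $\mathcal P$, and put $Z=\Theta^{-1}-S$. Then $Z$ has zero diagonal, satisfies the equality in (4), and satisfies the inequalities for sets of inner pairs. On crossing pairs $Z=-S$. If $\mathcal F$ has $k$ inner and $l$ crossing pairs, concavity of $\Lambda$ gives

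$$\sum_{e\in\mathcal F}|Z_e|\le\Lambda(k)+\Lambda(w+l)-\Lambda(w)\le\Lambda(k+l).$$

Thus $\Theta=\hat\Theta$.

Suppose next that the current partition refines some $\mathcal P'$ satisfying (5). Split the set $\mathcal F$ chosen in step 3 into $\mathcal F_1$, inside the blocks of $\mathcal P'$, and $\mathcal F_2$, crossing them. If $\mathcal F_2\neq\emptyset$, then $\mathcal F_1$ satisfies (5) by minimality. Since $\mathcal P'$ has at least $w+|\mathcal F_1|$ inner pairs, we also have $\sum_{\mathcal F_2}|S_e|\le\Lambda(w+|\mathcal F|)-\Lambda(w+|\mathcal F_1|)$. Adding the two bounds contradicts the choice of $\mathcal F$. So the merged partition still refines $\mathcal P'$. ∎

A partition can certify that $V=0$, but it is too coarse to count false edges, because one merge releases a whole cell. The next section therefore thresholds inside the cells.

## 5 Hybrid Thresholding

In this section and the next, the weights are (3), and $\alpha\in(0,1)$ and $\kappa\ge1$ are fixed. Put $\gamma=1/(4\kappa^4)$ and $c=\gamma/40$. We let $n,p\to\infty$ under the following assumption.

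**Assumption A.** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, every component has at most $b\le\min(n,p)^c$ variables, and $\log p\le n^c$.

Constants $C$ depend only on $\alpha$ and $\kappa$, and all statements are for large $n$. Put

$$\delta=\sqrt{\log p/n},\qquad s=\lceil b^5\log^2p\rceil.$$

By (1), $\lambda_1\le C\delta$. By Bernstein's inequality, the event

$$\mathcal E=\Big\{|S-\Sigma|_\infty\le C\delta,\ \ \max_j\big|\|x_j\|/\sqrt n-1\big|\le C\delta\Big\}$$

has probability at least $1-p^{-10}$ for a suitable $C$.

**Group statistic.** For a cell $\mathcal C=\mathcal A\times\mathcal B$, let $\Gamma=\Sigma_{\mathcal{AA}}\otimes\Sigma_{\mathcal{BB}}$. This matrix has unit diagonal and eigenvalues in $[\kappa^{-2},\kappa^2]$. For $\mathcal I\subseteq\mathcal C$, define

$$\|v\|_{\mathcal I}^2=v_{\mathcal I}^\top(\Gamma_{\mathcal{II}})^{-1}v_{\mathcal I},\qquad g_{\mathcal C}=\max_{\mathcal I\subseteq\mathcal C,\ |\mathcal I|\ge2}\frac{\|S\|_{\mathcal I}}{\sqrt{1+\gamma|\mathcal I|}},$$

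with $g_{\mathcal C}=0$ if $|\mathcal C|=1$. The normalization is chosen so that

$$|\mathcal I|\ge2,\quad\min_{e\in\mathcal I}|v_e|\ge t\ge0\quad\Longrightarrow\quad\|v\|_{\mathcal I}^2\ge(1+\gamma|\mathcal I|)\,t^2. \tag{6}$$

For $|\mathcal I|\ge2\kappa^2$, this follows from $\|v\|^2_{\mathcal I}\ge|\mathcal I|t^2/\kappa^2$. For smaller $\mathcal I$, use that $\|v\|_{\mathcal I}$ increases with $\mathcal I$ and that a $2\times2$ principal submatrix of $\Gamma$ has eigenvalues at most $2-\kappa^{-2}$. This gives $\|v\|^2_{\mathcal I}\ge(1+\kappa^{-2}/2)t^2$, which suffices.

**Hybrid set.** Let $\mathcal H(t)$ be the set of distant pairs $e$ such that $|S_e|\ge t$ or the cell of $e$ has $g_{\mathcal C}\ge t$. Let $N(t)$ count the distant pairs with $|S_e|\ge t$, and let $Q(t)$ count the cells with $g_{\mathcal C}\ge t$. Then

$$|\mathcal H(t)|\le N(t)+b^2Q(t). \tag{7}$$

These objects depend on $\Sigma$ and are used only in the analysis.

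For $u\in[0,1]$, let $S(u)$ be $S$ with its distant entries multiplied by $u$. It is positive semidefinite, being a convex combination of $S$ and its block diagonal part. Let $\Theta(u)$ solve (2) for $S(u)$, and put $Z(u)=\Theta(u)^{-1}-S(u)$. The next lemma linearizes the matrix inverse, as is done for the graphical lasso in [12].

**Lemma 2.** *There is $\varepsilon=Cs^3\delta^2$ such that the following holds on $\mathcal E$. Suppose that $\Theta(u)$ has $k$ edges and at most $s$ nonzero entries in each row. Then:*

*(i) every distant edge of $\Theta(u)$ lies in $\mathcal H(\lambda_k-\varepsilon)$;*

*(ii) $|Z_e(u)+uS_e|\le\varepsilon$ throughout every cell that contains no edge.*

*Proof.* Drop $u$ from $\Theta$ and $Z$, and write $W=\Theta^{-1}$, $E=W-\Sigma$ and $D=\Theta-\Sigma^{-1}$. Since $|Z|_\infty\le\lambda_1$, we have $|E|_\infty\le C\delta$.

Let $\mathcal N$ be the support of row $i$ of $\Theta$. The nonzero part of that row is a row of $(W_{\mathcal{NN}})^{-1}$. The least eigenvalue of $W_{\mathcal{NN}}$ is at least $1/\kappa-Cs\delta\ge1/(2\kappa)$. So each row of $\Theta$ has $\ell_1$ norm at most $2\kappa\sqrt s$.

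The columns of $\Sigma$ and $\Sigma^{-1}$ have $\ell_1$ norm at most $\kappa\sqrt b$. From $D=-\Theta E\Sigma^{-1}$ we get $|D|_\infty\le Cs\delta$. Each column of $D$ has at most $2s$ nonzero entries, so its $\ell_1$ norm is at most $Cs^2\delta$. Since $E=-WD\Sigma$,

$$|E+\Sigma D\Sigma|_\infty=|ED\Sigma|_\infty\le Cs^3\delta^2=:\varepsilon_0.$$

Restrict this to a cell, and let $\theta$ be the vector of entries of $\Theta$ in that cell. We obtain

$$uS+Z+\Gamma\theta=\rho,\qquad|\rho|_\infty\le\varepsilon_0.$$

Take $\varepsilon=\kappa\gamma^{-1/2}\varepsilon_0$. The case $\theta=0$ gives (ii).

Otherwise, let $\mathcal I$ be the support of $\theta$. By Lemma 1, $\operatorname{sign}(\theta_e)Z_e\ge\lambda_k$ on $\mathcal I$. If $\mathcal I=\{e\}$, then $u|S_e|\ge|Z_e+\theta_e|-\varepsilon_0\ge\lambda_k-\varepsilon$. If $|\mathcal I|\ge2$, then (6) gives

$$\|Z+\Gamma\theta\|_{\mathcal I}^2=\|Z\|_{\mathcal I}^2+2\sum_{e\in\mathcal I}Z_e\theta_e+\theta^\top\Gamma\theta\ge(1+\gamma|\mathcal I|)\lambda_k^2.$$

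Also $\|\rho\|_{\mathcal I}\le\kappa\sqrt{|\mathcal I|}\,\varepsilon_0\le\varepsilon\sqrt{1+\gamma|\mathcal I|}$. Hence $u\,g_{\mathcal C}\ge\lambda_k-\varepsilon$. ∎

Lemma 2 presupposes a sparse solution. We must rule out a cascade in which new edges lower the threshold and thereby admit further edges. Put

$$\alpha'=\frac{1+\alpha}2,\qquad k_1=\Big\lceil\frac{2pb}{1-\alpha}\Big\rceil,\qquad k_2=\Big\lceil\frac{4b^2k_1}{1-\alpha}\Big\rceil.$$

Then $k_2\le Cpb^3=o(m)$. Call a cell *marked* if it contains a pair with $|S_e|\ge\lambda_{k_2}-2\varepsilon$.

**Theorem 2.** *Suppose that $\mathcal E$ occurs and that*

*(a) $|\mathcal H(\lambda_k-\varepsilon)|\le\alpha'k$ for $k_1\le k\le k_2$;*

*(b) $N(\lambda_k-2\varepsilon)\le\alpha'k$ for $k_2\le k\le m$;*

*(c) each component takes part in at most $s/b-1$ marked cells.*

*Then $R<k_1$, and every distant edge of $\hat\Theta$ lies in $\mathcal H(\lambda_R-\varepsilon)$. Moreover, every cell containing a pair with $|S_e|>\lambda_{R+1}+\varepsilon$ contains an edge.*

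*Proof.* Let $\mathcal U$ be the set of $u\in[0,1]$ such that $\Theta(u)$ has fewer than $k_1$ edges and all its distant edges lie in marked cells. By (c), Lemma 2 applies whenever all distant edges lie in marked cells.

Fewer than $pb$ pairs are not distant, so Theorem 1 gives $0\in\mathcal U$. The set $\mathcal U$ is closed, because nonzero entries of $\Theta(u)$ stay nonzero under small changes of $u$. We show that it is also open in $[0,1]$.

Let $u\in\mathcal U$, and take $u'$ so close to $u$ that $|Z(u')-Z(u)|_\infty\le\varepsilon$. Call a cell *occupied* if it contains an edge of $\Theta(u)$. There are fewer than $k_1$ occupied cells, and all are marked. Let $k$ be the number of edges of $\Theta(u')$. If $e$ is such an edge in an unoccupied cell, then Lemma 1 at $u'$ and Lemma 2(ii) at $u$ give

$$\lambda_k\le|Z_e(u')|\le|S_e|+2\varepsilon. \tag{8}$$

If $k\ge k_2$, then (b) and (8) give $k<pb+b^2k_1+\alpha'k\le k$, which is impossible. So $k<k_2$, and by (8) all distant edges of $\Theta(u')$ lie in marked cells.

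Lemma 2 now applies at $u'$. If $k\ge k_1$, then (a) gives $k<pb+\alpha'k\le k$, which is again impossible. Hence $u'\in\mathcal U$.

It follows that $1\in\mathcal U$, and Lemma 2(i) gives the inclusion. In a cell without edges, Lemmas 1(ii) and 2(ii) give $|S_e|\le\lambda_{R+1}+\varepsilon$. ∎

## 6 False Discovery Rate for Small Components

**Theorem 3.** *Under Assumption A, for every $\eta>0$ and every sequence $r\to\infty$,*

$$\Pr\big(R\ge r\ \text{ and }\ |V/R-\alpha|>\eta\big)\to0.$$

*In particular, $\mathrm{dFDR}\to\alpha$ whenever $R\to\infty$ in probability. This is the case if the number of variables $i$ with $\max_{j\ne i}|\Sigma_{ij}|\ge C_0\sqrt{\log p/n}$ tends to infinity, for a suitable constant $C_0$.*

Assumption A gives $n\delta\varepsilon=O(s^3(\log p)^{3/2}/\sqrt n)\to0$. The logarithmic derivative of $\bar\Phi(x)$ is $O(1+x)$ for $x\ge0$, so (1) and (3) yield

$$mG(\lambda_k+v)=(1+o(1))\,\alpha k\quad\text{uniformly for }1\le k\le m,\ |v|\le2\varepsilon. \tag{9}$$

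We first show that the group test is passed far less often than the entrywise test.

**Lemma 3.** *If $t=\lambda_k+v$ with $k\le2k_2$ and $|v|\le2\varepsilon$, then every cell satisfies $\Pr(g_{\mathcal C}\ge t)\le p^{-\gamma/4}G(t)$.*

*Proof.* By (9), $p^{-3}\le G(t)\le Cb^3/p$. By (1), it follows that $nt^2\ge\log p$ and $e^{-nt^2/2}\le C\sqrt{\log p}\,G(t)$.

For $i\in\mathcal A$ and $j\in\mathcal B$, put $Y_{ij}=S_{ij}\|x_j\|/\sqrt n$. On $\mathcal E$ we have $|Y_{ij}-S_{ij}|\le C\delta^2=o(t)$ and $S_{\mathcal{AA}}\preceq(1+Cb\delta)\Sigma_{\mathcal{AA}}$. Given the columns in $\mathcal A$, the vector $Y$ is centered Gaussian with covariance $S_{\mathcal{AA}}\otimes\Sigma_{\mathcal{BB}}/n$. Therefore, uniformly over sets $\mathcal I$ of size $l\ge2$,

$$\Pr\big(\mathcal E,\ \|S\|^2_{\mathcal I}\ge(1+\gamma l)t^2\big)\le\Pr\big(\chi^2_l\ge(1-o(1))(1+\gamma l)nt^2\big).$$

Fix $a$ with $(1+\gamma)/(1+2\gamma)<a<1$, and use $\Pr(\chi_l^2\ge x)\le(1-a)^{-l/2}e^{-ax/2}$. The right side above is then at most

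$$C^le^{-(1+\gamma l/2)nt^2/2}\le(Cp^{-\gamma/4})^l\,e^{-nt^2/2}.$$

There are at most $b^{2l}$ sets of size $l$, and $b^4\le p^{\gamma/10}$. Summing over $l\ge2$ gives

$$\Pr(g_{\mathcal C}\ge t)\le Cb^4p^{-\gamma/2}\sqrt{\log p}\,G(t)+p^{-10}\le p^{-\gamma/4}G(t).\qquad∎$$

*Proof of Theorem 3.* We may assume that $r$ is an integer with $r\le k_1$. We use second moments on a grid of thresholds, as in [4,10].

Let $t=\lambda_k+v$ with $|v|\le2\varepsilon$. All but $o(m)$ pairs are distant, so (9) gives $\mathbb EN(t)=(1+o(1))\alpha k$. Correlations in different cells are pairwise independent, so $\operatorname{Var}N(t)\le Cb^2k$ for all $k$.

For $k\le2k_2$ we have a better bound. Lemma 3 gives $\mathbb EQ(t)\le2kp^{-\gamma/4}$. By (6), two exceedances of $t$ in one cell force $g_{\mathcal C}\ge t$. Hence

$$\operatorname{Var}N(t)\le\mathbb EN(t)+b^4\,\mathbb EQ(t)\le Ck.$$

Fix $\beta\in(0,1/2)$, and consider the grid $k=\min(\lceil r(1+\beta)^j\rceil,m)$, $j\ge0$, with $v=\pm2\varepsilon$. By Chebyshev's inequality, the probability that $|N(t)/k-\alpha|>\beta$ at some grid point is $O_\beta(1/r+b^2/k_2)=o(1)$. By Markov's inequality, the probability that $b^2Q(t)>\beta k$ at some grid point with $k\le2k_2$ is $O_\beta(b^2p^{-\gamma/4}\log p)=o(1)$. Since $N$ and $Q$ are monotone and $\beta$ is arbitrary,

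$$\sup_{r\le k\le m,\ |v|\le2\varepsilon}\Big|\frac{N(\lambda_k+v)}k-\alpha\Big|\to0,\qquad\sup_{r\le k\le k_2}\frac{b^2Q(\lambda_k-2\varepsilon)}k\to0 \tag{10}$$

in probability. By (7), conditions (a) and (b) of Theorem 2 hold with probability tending to 1.

For (c), condition on the columns of one component. Its cells are then marked independently, and the expected number marked is at most $bp\,G(\lambda_{k_2}-2\varepsilon)\le Cb^4$. By Chernoff's bound, the number exceeds $b^4\log^2p-1$ with probability at most $2^{1-\log^2p}$. A union bound over components gives (c).

Theorem 2 therefore applies with probability tending to 1. A cell with $g_{\mathcal C}<t$ has at most one exceedance of $t$. So when $R\ge r$,

$$N(\lambda_R+2\varepsilon)-b^2Q(\lambda_R+2\varepsilon)\ \le\ V\ \le\ N(\lambda_R-\varepsilon)+b^2Q(\lambda_R-\varepsilon).$$

Now (10) proves the first claim, and bounded convergence proves the second.

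Finally, if $i$ is isolated in $\hat\Theta$, then $|S_{ij}|=|Z_{ij}|\le\lambda_1$ for all $j\neq i$. On $\mathcal E$ this forces $|\Sigma_{ij}|<C_0\delta$. So on $\mathcal E$ the number of variables in the last claim is at most $2R$. ∎

## 7 A Counterexample with Large Components

**Theorem 4.** *Fix $\alpha\in(0,1)$ and an integer $L\ge2$. There are positive definite correlation matrices $\Sigma_n$, with $L$ components and $p=L(n^3+n)$ variables, for which graphical SLOPE with weights (3) selects a fraction $1-o(1)$ of all pairs with probability tending to 1, and*

$$\liminf_{n\to\infty}\mathrm{dFDR}\ge1-1/L.$$

In the construction, many true edges bring the threshold for small entries down to order $n^{-1/2}$. A weak latent factor could be fitted only by larger entries, which face a threshold of order $\sqrt{\log n/n}$. The factor is left unfitted, and its sampling noise creates edges between components.

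### 7.1 Construction

Put $\nu=n^3$, $\tau=n^{-1/3}$ and $\sigma=n^{-1/4}$. In this section $\delta=\sqrt{\log n/n}$, and constants may depend on $\alpha$ and $L$.

Let $y_\ell,f_\ell,\xi_h$ be independent standard Gaussian vectors in $\mathbb R^n$. Component $\ell$ consists of $\nu$ *copies* of the column $y_\ell$, together with $n$ *satellites*

$$x_h=\tau y_\ell+\sigma f_\ell+\sqrt{1-\tau^2-\sigma^2}\,\xi_h.$$

This covariance matrix is singular, and we perturb it at the end. An index $a$ or $a'$ stands for any copy in the corresponding component, and $h,h'$ denote satellites.

Let $w=L\binom\nu2$ be the number of pairs of copies within components. Since $w/m\to1/L$, (1) shows that $z_n=\sqrt n\lambda_w$ converges and that $2\bar\Phi(z_n)\to\alpha/L$. Also, for large $n$,

$$\lambda_1=O(\delta),\qquad\lambda_m\ge\frac1{C\sqrt n},\qquad\lambda_{L^2n^2}\ge2.8\,\delta,\qquad\lambda_w-\lambda_{w+2L^2n\nu}=O(n^{-5/2}). \tag{11}$$

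The third bound holds because $G(\lambda_{L^2n^2})$ has order $n^{-4}$ and $\sqrt8>2.8$. In the fourth, the two values of $G$ differ by $O(n^{-2})$, and $|G'|$ has order $\sqrt n$ between the two points.

Let $q_1,\dots,q_L$ be the Gram–Schmidt orthonormalization of $y_1,\dots,y_L$. The variables $\zeta_{a\ell}=\langle q_a,f_\ell\rangle$ and $\omega_{ah}=\langle q_a,\xi_h\rangle$ are independent standard normals. With probability tending to 1 they are all $O(\sqrt{\log n})$, and

$$S_{aa'}=O(\delta)\quad(a\ne a'),\qquad|S_{hh'}|\le2.5\,\delta\quad(h\ne h'), \tag{12}$$

$$S_{ah}=\tau\mathbf 1_{a=\ell}+\frac{\sigma\zeta_{a\ell}+\omega_{ah}}{\sqrt n}+O(\tau\delta)\quad\text{for }h\text{ in component }\ell. \tag{13}$$

Indeed, all column norms are $\sqrt n(1+O(\delta))$ with probability tending to 1. The mean of $\langle x_h,x_{h'}\rangle/n$ is $o(\delta)$ and its variance is $(1+o(1))/n$. By Bernstein's inequality, a deviation of $2.3\delta$ has probability $o(n^{-2})$, and (12) follows by a union bound. For (13), expand $x_h$ and use that the coordinates of $y_a/\|y_a\|$ in the basis $q_1,\dots,q_L$ differ from those of $q_a$ by $O(\delta)$. Section 7.2 takes place on this event.

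### 7.2 The Solution

Add to (2) the constraints $|\Theta_{hh'}|\le n^{-2}$ for distinct satellites. Let $\Theta$ be the constrained minimizer and $W=\Theta^{-1}$. Then $W$ has unit diagonal, and there is $Z\in\partial J(\Theta)$ with $W_e-S_e=Z_e$ except at active constraints. At an active constraint, $\operatorname{sign}(\Theta_e)(W_e-S_e-Z_e)\ge0$.

**Reduction by symmetry.** By uniqueness, $\Theta$ is invariant under permutations of the copies in each component. Let $1-d_a$ be the entry of $W$ between two copies in component $a$. Vectors supported on these copies and summing to zero are eigenvectors of $W$ with eigenvalue $d_a>0$.

Regard $W$ as a covariance matrix. Write the covariance of the $L$ averages of copies and the $Ln$ satellites as

$$\begin{pmatrix}K&X\\X^\top&Y\end{pmatrix}=M^{-1}.$$

Inverting $W$ on these invariant subspaces gives the entries of $\Theta$.

| Pair | Entry of $\Theta$ |
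|---|---|
| two copies in component $a$ | $-1/(\nu d_a)+M_{aa}/\nu^2$ |
| copies in components $a\ne a'$ | $M_{aa'}/\nu^2$ |
| copy $a$ and satellite $h$ | $M_{ah}/\nu$ |
| satellites $h,h'$ | $M_{hh'}$ |

Since $|Z|_\infty\le\lambda_1$, we have $d_a=O(\delta)$, $K=I+O(\delta)$ and $|X|_\infty=O(\tau)$. Put $B=K^{-1}X$, so that $|B-X|_\infty=O(\tau\delta)$.

The satellite block of $M$ is $T=(Y-X^\top K^{-1}X)^{-1}$. We have $1-O(\tau^2)\le(T^{-1})_{hh}\le1$, and hence $T_{hh}\ge1$. By the constraints, the off-diagonal part of $T$ has absolute row sums at most $L/n$. So $T^{-1}$ is within $O(1/n)$ of $\operatorname{diag}(T)^{-1}$ in operator norm. It follows that $T-I$ has absolute row sums $O(\tau^2)$.

The other blocks of $M$ are $-BT$ and $K^{-1}+BTB^\top$. Thus

$$M_{ah}=-B_{ah}+O(\tau^3),\qquad M_{aa'}=(K^{-1})_{aa'}+\sum_hB_{ah}B_{a'h}+O(n\tau^4), \tag{14}$$

where the second formula includes $a=a'$.

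**The constraints are inactive.** By (14), all $M_{aa'}$ are $O(n^{1/3})$. So entries of $\Theta$ between copies in different components are $O(n^{1/3}/\nu^2)$. Entries between a copy and a satellite are $O(\tau/\nu)$.

Entries between copies in the same component have magnitude at least $1/(C\nu\delta)$. They are nonzero, so Lemma 1(i) gives $d_a\ge\lambda_m$, and they are therefore $O(n^{-5/2})$.

Only pairs of satellites can thus reach magnitude $n^{-2}$. At an active constraint, Lemma 1(i) and (11) would give $|W_{hh'}-S_{hh'}|\ge2.8\delta$. But

$$W_{hh'}=(T^{-1}+X^\top K^{-1}X)_{hh'}=O(\tau^2)=o(\delta),$$

which contradicts (12). No constraint is active, and by convexity $\Theta=\hat\Theta$.

**The matrix $B$ is a soft threshold.** Every copy–satellite entry is exceeded in magnitude by the $w$ entries between copies in the same component. So $|Z_{ah}|\le\lambda_w$ by Lemma 1(ii).

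Suppose that $|B_{ah}|>\tau\delta$. By (14), $\Theta_{ah}$ has the sign opposite to $B_{ah}$ and magnitude at least $\tau\delta/(2\nu)$. This exceeds all entries between copies in different components, so at most $w+2L^2n\nu$ pairs are as large. Lemma 1(i) and (11) then give

$$Z_{ah}=-\lambda_w\operatorname{sign}(B_{ah})+O(n^{-5/2}).$$

Let $\psi(x)=\operatorname{sign}(x)(|x|-z_n)_+$. We always have $S_{ah}=X_{ah}-Z_{ah}=B_{ah}-Z_{ah}+O(\tau\delta)$. Whether or not $|B_{ah}|>\tau\delta$, we conclude that

$$B_{ah}=n^{-1/2}\psi(\sqrt nS_{ah})+O(\tau\delta).$$

For $h$ in component $\ell$, put

$$B'_{ah}=n^{-1/2}\psi\big(\sqrt n\tau\mathbf 1_{a=\ell}+\sigma\zeta_{a\ell}+\omega_{ah}\big).$$

Since $\psi$ is 1-Lipschitz, (13) and (14) imply

$$M_{aa'}=\sum_hB'_{ah}B'_{a'h}+O(n\tau^2\delta)\qquad(a\ne a'). \tag{15}$$

### 7.3 Proof of Theorem 4

The variables $B'_{ah}$ are defined on the whole probability space and are independent given $\zeta$. Let $\mu(t)=\mathbb E\psi(t+\omega)$ for a standard normal $\omega$. Then $\mu(t)=t+O(1)$. Also $\mu(0)=0$ and $\mu'(t)=\Pr(|t+\omega|>z_n)$, so

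$$\mu(t)=2\bar\Phi(z_n)\,t+O(t^2).$$

The conditional mean of the sum in (15) is therefore

$$\sum_{\ell=1}^L\mu\big(\sqrt n\tau\mathbf 1_{a=\ell}+\sigma\zeta_{a\ell}\big)\,\mu\big(\sqrt n\tau\mathbf 1_{a'=\ell}+\sigma\zeta_{a'\ell}\big)=\sqrt n\,\tau\sigma\Big(\frac\alpha L(\zeta_{aa'}+\zeta_{a'a})+o_P(1)\Big).$$

For each $h$, at least one of $a,a'$ differs from its component. So each term in (15) has conditional second moment $O_P(\tau^2/n)$, uniformly in $h$, and the sum has conditional standard deviation $O_P(\tau)$.

Now $\sqrt n\tau\sigma=n^{-1/12}$, whereas $\tau=n^{-1/3}$ and $n\tau^2\delta=n^{-1/6}\sqrt{\log n}$. Consequently,

$$n^{1/12}M_{aa'}\ \longrightarrow\ N(0,\,2\alpha^2/L^2)\quad\text{in distribution.}$$

The limit has no atom at zero. With probability tending to 1, all $M_{aa'}$ are nonzero, and then every pair of copies is an edge. On this event $R=(1-o(1))m$ and

$$\frac VR\ge\binom L2\frac{\nu^2}m\to1-\frac1L.$$

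It remains to remove the singularity. Replace each copy by $\sqrt{1-\eta^2}\,y_\ell$ plus $\eta$ times its own independent standard Gaussian vector. For $0<\eta<1$ the covariance matrix is positive definite and has the same components. For fixed $n$, the matrices $S$ and $\hat\Theta$ converge almost surely as $\eta\to0$, and nonzero entries of the limit are nonzero for small $\eta$. By Fatou's lemma, some $\eta_n>0$ lowers the probability that all pairs of copies are edges by at most $1/n$. This defines $\Sigma_n$. ∎

For comparison, take $L=2$ in the unperturbed model and apply the BH procedure to the $p$-values $G(|S_e|)$. It rejects the $w\sim m/2$ pairs of identical copies, and in expectation at most $(\alpha+o(1))m/2$ distant pairs. Its distant false discovery rate is thus at most $\alpha+o(1)$. That of graphical SLOPE is at least $1/2-o(1)$, however small $\alpha$ is.

## 8 Conclusion and Discussion

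Graphical SLOPE with BH weights does not control the distant false discovery rate over block diagonal Gaussian models. The worst-case rate is 1 at every level, so no constant reduction of $\alpha$ repairs it. For small, well-conditioned components, hybrid thresholding shows that the same weights are asymptotically exact, even when $p$ is as large as $\exp(n^c)$.

Two cases are not covered. Theorem 3 does not determine the rate when the number of selected edges stays bounded. The components in Theorem 4 are both large and ill conditioned, and we do not know whether either property alone can cause a failure of this size. We have not tried to optimize the exponent $c$.

## References

1. Banerjee, O., El Ghaoui, L., d'Aspremont, A.: Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. J. Mach. Learn. Res. 9 (2008)
2. Benjamini, Y., Hochberg, Y.: Controlling the false discovery rate: a practical and powerful approach to multiple testing. J. R. Stat. Soc. B 57 (1995)
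3. Bogdan, M., van den Berg, E., Sabatti, C., Su, W., Candès, E.J.: SLOPE: adaptive variable selection via convex optimization. Ann. Appl. Stat. 9 (2015)
4. Cai, T.T., Liu, W.: Large-scale multiple testing of correlations. J. Am. Stat. Assoc. 111 (2016)
5. Dobriban, E.: The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208 (2026)
6. Elvira, C., Herzet, C.: Safe rules for the identification of zeros in the solutions of the SLOPE problem. SIAM J. Math. Data Sci. 5 (2023). (Screening for SLOPE regression, related to Section 4.)
7. Hejný, I., Bonaccolto, G., Kremer, P., Paterlini, S., Bogdan, M., Wallin, J.: Asymptotic theory for graphical SLOPE: precision estimation and pattern convergence. arXiv:2604.12771 (2026)
8. Kos, M., Bogdan, M.: On the asymptotic properties of SLOPE. arXiv:1908.08791 (2019)
9. Lei, L.: How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812 (2026)
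10. Liu, W.: Gaussian graphical model estimation with false discovery rate control. Ann. Stat. 41 (2013)
11. Mazumder, R., Hastie, T.: Exact covariance thresholding into connected components for large-scale graphical lasso. J. Mach. Learn. Res. 13 (2012)
12. Ravikumar, P., Wainwright, M.J., Raskutti, G., Yu, B.: High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. Electron. J. Stat. 5 (2011)
13. Riccobello, R., Bogdan, M., Bonaccolto, G., Kremer, P.J., Paterlini, S., Sobczyk, P.: Sparse graphical modelling via the sorted $\ell_1$-norm. arXiv:2204.10403 (2022)
14. Sobczyk, P.: Identifying low-dimensional structures through model selection in high-dimensional data. PhD thesis, Wrocław University of Science and Technology (2019)
15. Tang, Q., Yang, C., Peng, J., Xu, J.: Exact hybrid covariance thresholding for joint graphical lasso. arXiv:1503.02128 (2015)
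16. Witten, D.M., Friedman, J.H., Simon, N.: New insights and faster computations for the graphical lasso. J. Comput. Graph. Stat. 20 (2011)
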